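\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{lem}{Lemma}
\newtheorem{ther}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{deft}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\h}{\mathbb{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\st}{\tilde{\sigma}_w}

\begin{document}

\title{The Exact SNR Threshold of\\ Centered Lattice Gaussian Coding}
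\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a spherical discrete Gaussian distribution centered on a lattice can achieve the capacity $\frac12\log(1+\SNR)$ of the additive white Gaussian noise (AWGN) channel if and only if the signal-to-noise ratio satisfies $\SNR\ge e-1$. Above this threshold, every AWGN-good sequence of lattices with a positive error exponent achieves capacity under minimum mean-square error (MMSE) lattice decoding. Neither a dither nor a hypothesis on the flatness factor is needed. Below the threshold, we derive an explicit gap to capacity that holds for every lattice, every variance parameter and every decoder. Capacity can then be reached only by shifting the lattice. For $1\le\SNR<e-1$ and signal power $P$, the infimum of the required shift power is exactly $P(1-\log(1+\SNR))$.
\end{abstract}

\section{Introduction}

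A lattice code for the AWGN channel has two tasks: to protect against noise and to meet the power constraint. Poltyrev \cite{Pol} isolated the first, and the lattices that perform it optimally are called AWGN-good. Erez and Zamir \cite{EZ} accomplished the second with a shaping lattice and a dither. Ling and Belfiore \cite{LB} replaced both by a discrete Gaussian distribution on the coding lattice, and proved that this achieves capacity when $\SNR>e$. Their proof uses lattices that attain the Poltyrev exponent and also have a vanishing flatness factor.

Later work relaxed these conditions in two ways. Campello, Ling and Belfiore \cite{CLB} reached $\SNR>e-1$ for lattices from a Minkowski--Hlawka ensemble, still with a vanishing flatness factor. Campello, Dadush and Ling \cite{CDL} covered all SNRs and all AWGN-good lattices by drawing a random shift of the lattice. Random bits play a similar role in polar lattices \cite{Polar}. It is also shown in \cite{CDL} that the centered distribution achieves no positive rate for $\SNR<1$ if its variance parameter equals the power constraint. These results do not say whether the flatness hypothesis and the shift can both be dropped, nor whether $e-1$ is the true threshold.

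In this paper, we answer both questions, and we quantify the shift needed below the threshold.
\begin{itemize}
\item For $\SNR>e-1$, the centered scheme achieves capacity with \emph{every} AWGN-good sequence that has a positive error exponent (Theorem~\ref{th:ach}). Without the exponent assumption, we obtain the same rate and power, and a decoding error of squared length $o(n)$ with high probability, where $n$ is the dimension.
\item For $\SNR<e-1$, \emph{no} centered lattice Gaussian code achieves capacity, even if the lattice and the variance parameter are chosen freely (Theorem~\ref{th:conv}).
\item For $1\le\SNR<e-1$, the infimum of the shift power that restores capacity is $P(1-\log(1+\SNR))$. For $\SNR<1$, we give positive lower and upper bounds, which do not match (Theorem~\ref{th:shift}).
\end{itemize}

Two estimates, valid for arbitrary lattices, drive the proofs. The first interpolates the error bound of \cite{LB} in the variance of the periodic Gaussian function. The second says that noise of variance $\sigma_s^2$ can hide at most half the energy of a lattice Gaussian vector of parameter $\sigma_s$.

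Section~II collects the facts about the flatness factor that we need. Section~III proves the coding theorem, Section~IV treats the range below the threshold, and Section~V discusses what remains open. Two longer proofs are deferred to the appendices. Logarithms are to base $e$, and rates are in nats.

\section{Lattice Gaussian Distribution and AWGN-Good Lattices}

\subsection{Preliminaries}

Let $L\subset\R^n$ be a full-rank lattice with volume $V$, dual $L^*$, Voronoi cell $\mathcal V$ and nearest-point map $Q_L$. We write $f_t(\bz)=(2\pi t)^{-n/2}e^{-\|\bz\|^2/(2t)}$ for the Gaussian density of \emph{variance} $t$, and $P_e(L,t)$ for its mass outside $\mathcal V$. A sequence of lattices of growing dimension is \emph{AWGN-good} if $P_e(L,t)\to0$ whenever the volume-to-noise ratio (VNR) $V^{2/n}/t$ is held at a constant larger than $2\pi e$. It has a \emph{positive error exponent} if this decay is exponential in $n$. We suppress the index $n$ in sequences.

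By Poisson summation, the normalized periodic Gaussian function is
\begin{equation}\label{eq:p}
p_t(\bz)\triangleq V\sum_{\bl\in L}f_t(\bz-\bl)=\sum_{\bxi\in2\pi L^*}e^{-t\|\bxi\|^2/2}e^{j\bxi^T\bz}.
\end{equation}
It is even and $L$-periodic, and $\langle p_t\rangle=1$, where $\langle\cdot\rangle$ denotes the average over $\mathcal V$. The flatness factor \cite{LLBS} is
\[
\epsilon_L(\sigma)=\max_{\bz}|p_{\sigma^2}(\bz)-1|=p_{\sigma^2}(\bo)-1.
\]
The value $p_t(\bo)$ is at least $1$ and is non-increasing in $t$. Moreover,
\begin{equation}\label{eq:pair}
e^{-\|\bz\|^2/(2t)}p_t(\bo)\le p_t(\bz)\le p_t(\bo),
\end{equation}
where the lower bound follows by pairing $\bl$ with $-\bl$.

The lattice Gaussian distribution with shift $\bc$ and parameter $\sigma_s$ is
\[
D_{L-\bc,\sigma_s}(\bx)=\frac{Vf_{\sigma_s^2}(\bx)}{p_{\sigma_s^2}(\bc)},\qquad \bx\in L-\bc .
\]
It is \emph{centered} if $\bc=\bo$. We call $\|\bc\|^2/n$ the \emph{shift power}.

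\subsection{Flatness Factor of AWGN-Good Lattices}

The flatness factor of an AWGN-good sequence need not vanish. For example, take a sequence with $V^{1/n}$ constant and append one coordinate carrying $n\mathbb Z$. This preserves AWGN-goodness, but makes $\epsilon_L(\sigma)$ unbounded for each fixed $\sigma$. A subexponential bound will be enough for us. We obtain it from the following auxiliary inequality, proved in Appendix~\ref{app:A}. Its right-hand side is the capacity of the mod-$L$ channel \cite{FTC}, also called the KL flatness factor \cite{LLB}.

\begin{prop}\label{prop:flat}
For every lattice and every $t>0$, we have $\log p_{et}(\bo)\le\langle p_t\log p_t\rangle$.
\end{prop}

\begin{lem}[Subexponential flatness]\label{lem:flat}
If $L$ is AWGN-good and $t_0=V^{2/n}/(2\pi)$, then $p_{t_0}(\bo)=e^{o(n)}$.
\end{lem}

\begin{proof}
Fix $\mu>1$ and put $t=t_0/(e\mu)$, so that $\delta=P_e(L,t)\to0$. Let $\bz\sim f_t$ and $r(\bz)=p_t(\bz)/(Vf_t(\bz))$. Then
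\[
\langle p_t\log p_t\rangle=\E\log p_t(\bz)=\tfrac n2\log\mu+\E\log r(\bz).
\]
Since $\E[r\,1_{\mathcal V}]=1$, we have $\E[1_{\mathcal V}\log r]\le\E[1_{\mathcal V}(r-1)]=\delta$.

By (\ref{eq:pair}), $r(\bo)\le r(\bz)\le r(\bo)e^{\|\bz\|^2/(2t)}$. The first inequality gives $r(\bo)\le1/(1-\delta)$, as in \cite{CDLP}. The second, with Cauchy--Schwarz and $\E\|\bz\|^4\le3n^2t^2$, gives
\[
\E[1_{\mathcal V^c}\log r]\le-\delta\log(1-\delta)+\tfrac n2\sqrt{3\delta}=o(n).
\]
Hence $\log p_{t_0}(\bo)\le\log p_{et}(\bo)\le\frac n2\log\mu+o(n)$ by Proposition~\ref{prop:flat}. Now let $\mu\downarrow1$.
\end{proof}

\section{Coding Above the Threshold}

The channel is $\by=\bx+\bw$ with $\bw\sim f_{\sigma_w^2}$. The power constraint is $P$, and we write $\SNR=P/\sigma_w^2$ and $C=\frac12\log(1+\SNR)$. A lattice Gaussian code sends $\bx\sim D_{L-\bc,\sigma_s}$. Completing the square shows that its maximum-a-posteriori decoder is the MMSE lattice decoder \cite{LB},
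\[
\hat\bx=Q_{L-\bc}(\alpha\by)=\bx+Q_L(\bw'),\qquad
\alpha=\frac{\sigma_s^2}{\sigma_s^2+\sigma_w^2},\qquad \bw'=(\alpha-1)\bx+\alpha\bw .
\]
Thus no decoder has a smaller error probability than $P_e=\p(\hat\bx\ne\bx)$. We put $\st^2=\alpha\sigma_w^2$. As in \cite{LB,CDL}, the rate is measured by entropy.

\begin{deft}[Achievable rate]\label{def:ach}
A sequence of codes $(L,\bc,\sigma_s)$ achieves the rate $R$ if $\limsup\frac1n\E\|\bx\|^2\le P$, $\frac1n\h(\bx)\to R$ and $P_e\to0$. All three of $L$, $\bc$ and $\sigma_s$ may depend on $n$.
\end{deft}

The power constraint can be enforced at every $n$ without loss of rate. It suffices to append $o(n)$ \emph{idle} coordinates, each carrying $M\mathbb Z$ with $M$ sufficiently large.

\subsection{Error Probability}

The error bound of \cite{LB} involves the flatness factor at variance $\sigma_s^2-\st^2$, which is the origin of the condition $\SNR>e$. The next lemma allows a variance arbitrarily close to $\sigma_s^2$.

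\begin{lem}[Interpolated error bound]\label{lem:err}
Let $L$ and $\bc$ be arbitrary, let $2\st^2<t_0<\sigma_s^2$, and let $\bz\sim f_{\st^2}$. For every measurable $A\subset\R^n$,
\[
\p(\bw'\in A)\le\frac{p_{t_0}(\bo)}{p_{\sigma_s^2}(\bc)}\,\p(\bz\in A)^{\omega},
\qquad \omega=\min\Big\{1,\frac{\sigma_s^2-t_0}{\st^2}\Big\}.
\]
\end{lem}

\begin{proof}
Write $T=\sigma_s^2$ and $t=\st^2$. Following \cite{LB}, we sum the identity
\[
f_T(\bx)f_{\alpha^2\sigma_w^2}(\bz+(1-\alpha)\bx)=f_t(\bz)f_{T-t}(\bx+\bz)
\]
over $\bx\in L-\bc$. This gives $\p(\bw'\in A)=\Phi(T-t)/p_T(\bc)$, where
\[
\Phi(\tau)=\int_Af_t(\bz)p_\tau(\bz-\bc)\,d\bz=\sum_{\bxi\in2\pi L^*}g(\bxi)e^{-j\bxi^T\bc}e^{-\tau\|\bxi\|^2/2},
\qquad g(\bxi)=\int_Af_t(\bz)e^{j\bxi^T\bz}d\bz .
\]
If $T-t\ge t_0$, the claim follows from $p_{T-t}\le p_{t_0}(\bo)$.

Otherwise, regard the series as a function of complex $\tau$. It is analytic for $\Re\tau>0$ and bounded on the strip $t_0-t\le\Re\tau\le t_0$. Since $|g|\le\p(\bz\in A)$, on the right edge we have
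\[
|\Phi(\tau)|\le p_{t_0}(\bo)\,\p(\bz\in A).
\]
On the left edge, Cauchy--Schwarz gives
\begin{align*}
|\Phi(\tau)|^2&\le\Big(\sum_{\bxi}e^{-t_0\|\bxi\|^2/2}\Big)\Big(\sum_{\bxi}|g(\bxi)|^2e^{-(t_0-2t)\|\bxi\|^2/2}\Big)\\
&=p_{t_0}(\bo)\int_A\!\int_Af_t(\bz)f_t(\bz')\,p_{t_0-2t}(\bz-\bz')\,d\bz\,d\bz'\le p_{t_0}(\bo)^2 .
\end{align*}
In the last step we enlarged $A$ to $\R^n$, which is allowed because the integrand is positive. Finally, $T-t=(1-\omega)(t_0-t)+\omega t_0$, so Hadamard's three-lines theorem yields $\Phi(T-t)\le p_{t_0}(\bo)\p(\bz\in A)^\omega$.
\end{proof}

\subsection{Rate}

For a target rate $R$, we choose the parameter and scale the lattice so that
\begin{equation}\label{eq:vol}
\sigma_s^2=P,\qquad V^{2/n}=2\pi eP\,e^{-2R}.
\end{equation}

\begin{lem}[Power and entropy]\label{lem:rate}
Assume (\ref{eq:vol}). Suppose that $p_P(\bc)\ge e^{-o(n)}$, and that $p_T(\bc)\le e^{o(n)}$ for each rational $T$ in a neighborhood of $P$ and for $T=P$. Then $\frac1n\E\|\bx\|^2\to P$ and $\frac1n\h(\bx)\to R$.
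\end{lem}

\begin{proof}
We have
\[
\E\exp\Big\{\Big(\frac1P-\frac1T\Big)\frac{\|\bx\|^2}2\Big\}=\Big(\frac TP\Big)^{n/2}\frac{p_T(\bc)}{p_P(\bc)} .
\]
By Jensen's inequality, $(\frac1P-\frac1T)\frac1n\E\|\bx\|^2\le\log\frac TP+o(1)$. Letting $T$ approach $P$ from each side proves the first claim. The second then follows from
\[
\h(\bx)=\frac{\E\|\bx\|^2}{2P}+n\Big(R-\frac12\Big)+\log p_P(\bc).\qedhere
\]
\end{proof}

The three lemmas combine into our first result.

\begin{ther}[Coding theorem without flatness or dither]\label{th:ach}
Let $\SNR>e-1$ and $\frac12<R<C$. Let $L$ be any AWGN-good sequence, with the choice (\ref{eq:vol}). Let $\bc=\bo$, or more generally let $p_P(\bc)\ge e^{-o(n)}$. Then:
\begin{enumerate}
\item The power tends to $P$ and the entropy rate tends to $R$.
\item The error probability of MMSE lattice decoding satisfies
\begin{equation}\label{eq:Pe}
P_e\le e^{o(n)}P_e(L,\st^2)^{\omega},\qquad\omega=\min\{1,(1+\SNR)(1-e^{1-2R})\}>0,
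\end{equation}
where the VNR at $\st^2$ is $2\pi e\cdot e^{2(C-R)}$.
\item For every $\delta>0$, the probability that $\|\hat\bx-\bx\|^2\ge\delta n$ decays exponentially.
\end{enumerate}
In particular, if $L$ has a positive error exponent, or minimum distance $\Omega(\sqrt n)$, then the rate $R$ is achieved with exponentially small $P_e$.
\end{ther}

\begin{proof}
Let $t_0=V^{2/n}/(2\pi)=Pe^{1-2R}$. Since $\st^2=Pe^{-2C}$ and $\frac12<R<C$, we have $e\st^2<t_0<P$. By Lemma~\ref{lem:flat}, $p_T(\bc)\le p_{t_0}(\bo)=e^{o(n)}$ for all $T\ge t_0$. Items 1) and 2) now follow from Lemmas~\ref{lem:rate} and~\ref{lem:err}.

For item 3), fix $b$ with $e^{R-C}<b<1$, and let $\bz\sim f_{\st^2}$. By AWGN-goodness, $\p(\bz\in b\mathcal V)\ge\frac12$ for large $n$. If $Q_L(\bz)=\bl\ne\bo$, then $\bz^T\bl\ge\|\bl\|^2/2$, whereas $\bv^T\bl\le b\|\bl\|^2/2$ for all $\bv\in b\mathcal V$. So $\bz$ is at distance at least $(1-b)\|\bl\|/2$ from $b\mathcal V$. By Gaussian isoperimetry \cite{BGL}, the probability that $\bz$ is at distance at least $\rho$ from a set of probability at least $\frac12$ is at most $e^{-\rho^2/(2\st^2)}$. Therefore
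\[
\p(\|Q_L(\bz)\|^2\ge\delta n)\le\exp\{-(1-b)^2\delta n/(8\st^2)\}.
\]
Apply Lemma~\ref{lem:err} to this event.
\end{proof}

\subsection{Comparison with Earlier Coding Theorems}

As $R\uparrow C$, we have $\omega\to\min\{1,\SNR-(e-1)\}$, so the bound (\ref{eq:Pe}) links the thresholds of \cite{CLB} and \cite{LB}. If $\SNR>e$ and $R$ is close to $C$, then $\omega=1$, and the code inherits the full error exponent of the lattice. This recovers the exponent of \cite{LB} without the flatness hypothesis. The arbitrary shifts allowed in \cite{LB} are also covered, because $\epsilon_L(\sigma_s)\le\frac12$ implies $p_P(\bc)\ge\frac12$ for all $\bc$. Unlike \cite{CLB} and \cite{CDL}, Theorem~\ref{th:ach} averages neither over lattices nor over shifts.

\section{Coding Below the Threshold}

In this section we normalize $\sigma_w^2=1$ in the lemmas and proofs, so that $P=\SNR$. We write
\[
P_x=\tfrac1n\E\|\bx\|^2,\qquad\beta=1/\sigma_s^2 .
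\]
We also take $\bc\in\mathcal V$. Reducing $\bc$ modulo $L$ leaves the code unchanged and cannot increase the shift power.

\subsection{Entropy and Mutual Information}

The codebook is infinite, so we need a form of Fano's inequality that is uniform over all codes.

\begin{lem}[Entropy bounds]\label{lem:fano}
Every lattice Gaussian code satisfies
\begin{align}
\h(\bx)&\ge\tfrac\beta2\,(nP_x-\|\bc\|^2),\label{eq:Hlow}\\
(1-P_e)\h(\bx)&\le\I(\bx;\by)+3nP_e+2.\label{eq:fano}
\end{align}
\end{lem}

\begin{proof}
The point $-\bc$ is a shortest codeword. Hence $-\log D_{L-\bc,\sigma_s}(\bx)=h_0+\eta(\bx)$, where
\[
h_0=-\log D_{L-\bc,\sigma_s}(-\bc)\ge0,\qquad\eta(\bx)=\tfrac\beta2(\|\bx\|^2-\|\bc\|^2)\ge0 .
\]
Taking expectations gives (\ref{eq:Hlow}) and $h_0\le\h(\bx)$.

As in \cite{ADS}, split $L-\bc$ into $2^n$ cosets of $2L$. Let $\bx_0$ be a shortest point of one of them, and let $\bx=\bx_0+2\bl$. Then
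\[
2\|\bx\|^2\ge\|\bx\|^2+\|\bx_0\|^2=2\|\bx_0+\bl\|^2+2\|\bl\|^2\ge2\|\bc\|^2+2\|\bl\|^2 .
\]
Using this in the numerator below and (\ref{eq:pair}) in the denominator, we get
\[
\E e^{\eta/2}=\frac{\sum_{\bx}e^{-\eta(\bx)/2}}{\sum_{\bx}e^{-\eta(\bx)}}
\le\frac{2^n\sum_{\bl}e^{-\beta\|\bl\|^2/4}}{\sum_{\bl}e^{-\beta\|\bl\|^2/2}}
=2^{3n/2}\frac{p_{2\sigma_s^2}(\bo)}{p_{\sigma_s^2}(\bo)}\le2^{3n/2}.
\]
Let $\mathcal E$ be the error event. By Jensen's inequality, $\E[\eta|\mathcal E]\le3n\log2-2\log P_e$. Since entropy is at most cross-entropy,
\[
\h(\bx|\by)\le\log2+P_e\h(\bx|\mathcal E)\le\log2+P_e\big(h_0+\E[\eta|\mathcal E]\big)\le P_e\h(\bx)+3nP_e+2.\qedhere
\]
\end{proof}

If $\bc=\bo$ and $P_x\approx\sigma_s^2$, then (\ref{eq:Hlow}) forces a rate of about $\frac12$ or more, which exceeds $C$ when $\SNR<e-1$. A code can avoid this obstruction by taking $\sigma_s^2$ larger than its actual power. We now show that doing so costs mutual information. The proof uses a sum-and-difference change of variables, related to the rotation argument in \cite{RS}.

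\begin{lem}[Half-energy bound]\label{lem:half}
Let $\bx\sim D_{L-\bc,\sigma_s}$ for arbitrary $L$, $\bc$ and $\sigma_s$, and let $\bw_1\sim f_{\sigma_s^2}$ be independent of $\bx$. Then
\[
\E\big\|\bx-\E[\bx\,|\,\bx+\bw_1]\big\|^2\le\tfrac12\E\|\bx\|^2 .
\]
\end{lem}

\begin{proof}
Put $\bu=(\bx+\bw_1)/2$ and $\bv=(\bx-\bw_1)/2$, so that $\bx=\bu+\bv$. With respect to counting measure times Lebesgue measure, $(\bx,\bu)$ has a density proportional to $e^{-\beta\|\bu\|^2}e^{-\beta\|\bv\|^2}$.

Let $\bk=\bu\bmod L$. Given $\bk$, the pair $(\bu,\bv)$ ranges over the whole product $(L+\bk)\times(L-\bc-\bk)$. So $\bu$ and $\bv$ are conditionally independent given $\bk$. Moreover, each of $\bu$ and $\bv$ determines $\bk$. Writing $\Var$ for the trace of the covariance, we obtain
\[
\Var(\bx|\bu)+\Var(\bx|\bv)=\Var(\bv|\bk)+\Var(\bu|\bk)=\Var(\bx|\bk).
\]
The pairs $(\bx,\bu)$ and $(\bx,\bv)$ have the same law, so $2\E\Var(\bx|\bu)\le\E\|\bx\|^2$.
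\end{proof}

For a continuous Gaussian input of power $P_x$, the corresponding fraction is $1/(1+\beta P_x)$, which exceeds $\frac12$ when $P_x<\sigma_s^2$. We convert this discrepancy into a loss of information by splitting the SNR between two observations, as in \cite{GSV}.

\begin{lem}[Mutual information]\label{lem:MI}
If $\beta<1$, then with $\theta=\beta P_x$,
\[
e^{2\I(\bx;\by)/n}\le(1+\theta)\Big(1+\frac{P_x-\theta}2\Big)=1+P_x-\frac{(1-\theta)(P_x-\theta)}2 .
\]
\end{lem}

\begin{proof}
Let $\by_i=\bx+\bw_i$ for $i=1,2$, with independent Gaussian noises of variances $1/\beta$ and $1/(1-\beta)$. The combination $\beta\by_1+(1-\beta)\by_2$ equals $\bx$ plus unit-variance noise. Hence
\[
\I(\bx;\by)\le\I(\bx;\by_1)+\I(\bx;\by_2|\by_1).
\]
The first term is at most $\frac n2\log(1+\theta)$. For the second, apply the Gaussian maximum-entropy bound to $\by_2-\E[\bx|\by_1]$. By Lemma~\ref{lem:half}, the result is at most $\frac n2\log(1+(1-\beta)P_x/2)$.
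\end{proof}

\subsection{Gap to Capacity}

\begin{ther}[Converse]\label{th:conv}
Let $0<\SNR<e-1$. If a sequence of lattice Gaussian codes with $\|\bc\|^2=o(n)$ achieves the rate $R$, then
\begin{equation}\label{eq:gap}
R\le\frac12\log\Big(1+\SNR-\frac{(1-2C)(\SNR-2C)}2\Big)<C .
\end{equation}
\end{ther}

\begin{proof}
Note that $2C<\min\{1,P\}$, which gives the strict inequality. The argument of the logarithm equals $(1+2C)(1+\frac{P-2C}2)>1$, so we may assume $R>0$.

Pass to a subsequence on which $P_x\to P'\le P$. By (\ref{eq:fano}) and $\I(\bx;\by)\le\h(\bx)$, we have $\frac1n\I(\bx;\by)\to R$. Therefore $0<2R\le\log(1+P')<P'$. By (\ref{eq:Hlow}), on a further subsequence $\beta P_x\to\theta\le2R\le2C$. In particular $\beta\to\theta/P'<1$, and Lemma~\ref{lem:MI} applies. It gives
\[
e^{2R}\le(1+\theta)\Big(1+\frac{P-\theta}2\Big)=1+P-\frac{(1-\theta)(P-\theta)}2\le1+P-\frac{(1-2C)(P-2C)}2.\qedhere
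\]
\end{proof}

\begin{corol}[Exact threshold]\label{cor}
Centered lattice Gaussian codes can achieve the capacity $C>0$ if and only if $\SNR\ge e-1$.
\end{corol}

\begin{proof}
Necessity is Theorem~\ref{th:conv}. AWGN-good lattices with a positive error exponent exist \cite{Pol}. For $\SNR>e-1$, apply Theorem~\ref{th:ach} with $R\uparrow C$ and take a diagonal sequence. For $\SNR=e-1$, apply it with powers decreasing to $P$ and rates decreasing to $\frac12$, and again take a diagonal sequence.
\end{proof}

\begin{rem}
Below the threshold, one can use a code for SNR $e-1$ on a fraction $\SNR/(e-1)$ of the coordinates and leave the rest idle. This centered code achieves $\SNR/(2(e-1))$. It does not contradict the zero-rate result of \cite{CDL}, because here $\sigma_s^2>P$. At $\SNR=1$, the best centered rate therefore lies between $0.290$ and $0.335$, while $C\approx0.347$.
\end{rem}

\begin{rem}
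Voronoi constellations achieve capacity without a dither for $\SNR>1$ \cite{PZB}. For $1<\SNR<e-1$, they thus strictly outperform all centered lattice Gaussian codes.
\end{rem}

\subsection{Minimum Shift Power}

Let $d^*$ be the infimum of $\limsup\|\bc\|^2/n$ over all sequences of lattice Gaussian codes that achieve $C$. By Corollary~\ref{cor}, $d^*=0$ for $\SNR\ge e-1$.

\begin{ther}[Shift power needed for capacity]\label{th:shift}
For $0<\SNR<e-1$,
\[
0<P-2C\max\{P,\sigma_w^2\}\le d^*\le P(1-2C).
\]
In particular, $d^*=P(1-\log(1+\SNR))$ for $1\le\SNR<e-1$.
\end{ther}

\begin{proof}
Consider a sequence that achieves $C$. By (\ref{eq:fano}), $\frac1n\I(\bx;\by)\to C$, and hence $P_x\to P$. Suppose that $\beta\to\beta_0<\min\{1,1/P\}$ along a subsequence. Lemma~\ref{lem:MI} would then give
\[
1+P\le1+P-\tfrac12(1-\beta_0P)(1-\beta_0)P,
\]
which is false. So $\limsup\sigma_s^2\le\max\{P,1\}$. By (\ref{eq:Hlow}), $\|\bc\|^2/n\ge P_x-2\sigma_s^2\h(\bx)/n$, and the lower bound follows. It is positive because $2C<\min\{1,P\}$. The upper bound is proved in Appendix~\ref{app:B}.
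\end{proof}

\section{Conclusions and Discussion}

The SNR condition for centered lattice Gaussian coding cannot be lowered beyond $e-1$. Above that value, AWGN-goodness with a positive error exponent is all that the lattice has to supply. Below it, capacity requires a shift whose energy is linear in the dimension.

We have not determined the best centered rate below the threshold, nor $d^*$ for $\SNR<1$. Also, when $P_e(L,\st^2)$ decays only subexponentially, the prefactor in (\ref{eq:Pe}) prevents us from concluding that the block error probability vanishes. For such lattices, our error guarantee is item 3) of Theorem~\ref{th:ach}.

\appendices

\section{Proof of Proposition \ref{prop:flat}}\label{app:A}

We differentiate a R\'enyi divergence along a curve, following Gross's approach to hypercontractivity \cite{Gross}. For $1<a\le2$ and $t>0$, let $N=\langle p_t^a\rangle$ and
\[
D(a,t)=\frac{\log N}{a-1},\qquad
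K=\frac{\langle p_t^a\log(p_t^{a-1}/N)\rangle}N,\qquad
J=\frac{\langle p_t^a\|\nabla\log p_t\|^2\rangle}N .
\]
The function $p_t$ is smooth, positive and periodic, and $\partial_tp_t=\frac12\Delta p_t$. Differentiation and integration by parts give $\partial_aD=K/(a-1)^2$ and $\partial_tD=-aJ/2$. We will show that
\begin{equation}\label{eq:LSI}
K\le\tfrac12\,tJ\,(a\log a-a+1).
\end{equation}
Fix $t_1>0$. The curve $t(a)=et_1a^{-1/(a-1)}$ satisfies
\[
\frac{t'(a)}{t(a)}=\frac{a\log a-a+1}{a(a-1)^2},
\]
so (\ref{eq:LSI}) implies that $D(a,t(a))$ is non-increasing. Its limit as $a\downarrow1$ is $\langle p_{t_1}\log p_{t_1}\rangle$. Its value at $a=2$ is $\log\langle p_{et_1/2}^2\rangle=\log p_{et_1}(\bo)$, by Parseval's identity. This gives the proposition.

To prove (\ref{eq:LSI}), rescale so that $t=1$, and write $p=p_1$ and $\phi=\nabla\log p$. Let $\bz$ have density $f_1p^{a-1}/N$ on $\R^n$. Its Kullback--Leibler divergence from $f_1$ is $K$, and $\E\|\phi(\bz)\|^2=J$. Let $\bz_s=\sqrt s\,\bz+\sqrt{1-s}\,\mathbf g$, where $\mathbf g\sim f_1$ is independent of $\bz$. The gradient of the log-density of $\bz_s$ relative to $f_1$ is $\sqrt s\,(a-1)\E[\phi(\bz)|\bz_s]$. By de Bruijn's identity for the Ornstein--Uhlenbeck flow \cite{BGL}, $K$ is the integral of the mean square of this gradient against $ds/(2s)$. That is,
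\begin{equation}\label{eq:dB}
K=\frac{(a-1)^2}2\int_0^1\E\big\|\E[\phi(\bz)|\bz_s]\big\|^2ds .
\end{equation}

Given $\bz$, draw $\bl\in L$ with probability $Vf_1(\bz-\bl)/p(\bz)$. Given $\bl$, the density of $\bz$ is then proportional to $e^{-U}$, where
\[
U(\bz)=\tfrac12\|\bz\|^2+\tfrac12\|\bz-\bl\|^2+(2-a)\log p(\bz).
\]
We have $\nabla^2\log p=\operatorname{Cov}(\bl|\bz)-\mathbf I\succeq-\mathbf I$. This standard identity is also used to build log-concave measures from lattices in \cite{LRR}. It gives $\nabla^2U\succeq a\mathbf I$. Furthermore, the reflection $\bz\mapsto\bl-\bz$ preserves $U$ and changes the sign of $\phi$. Hence $\E[\phi(\bz)|\bl]=\bo$.

We now use two known facts. A density proportional to $e^{-U}$ with $\nabla^2U\succeq a\mathbf I$ has Poincar\'e constant $C_P\le1/a$ \cite{BGL}. If $\mathbf m$ has Poincar\'e constant $C_P$, and $\psi(\mathbf m)$ is square-integrable with mean zero, then by Klartag and Ordentlich \cite{KO},
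\[
\E\big[\E[\psi(\mathbf m)\,|\,\mathbf m+\sqrt\tau\,\mathbf g]^2\big]\le\frac{\E[\psi(\mathbf m)^2]}{1+\tau/C_P}.
\]
Apply these facts conditionally on $\bl$ to each coordinate of $\phi$, with $\tau=(1-s)/s$. Together with Jensen's inequality, they yield
\[
\E\big\|\E[\phi(\bz)|\bz_s]\big\|^2\le\E\big\|\E[\phi(\bz)|\bz_s,\bl]\big\|^2\le\frac{sJ}{a-(a-1)s}.
\]
The right-hand side integrates over $[0,1]$ to $J(a\log a-a+1)/(a-1)^2$. Substituting into (\ref{eq:dB}) proves (\ref{eq:LSI}).\hfill$\square$

\section{Proof of the Upper Bound in Theorem \ref{th:shift}}\label{app:B}

Fix $0<R<C$ and $d>P(1-2R)$, and take any $\bc$ with $\|\bc\|^2=nd$. We show that $R$ is achievable with this shift and the choice (\ref{eq:vol}). A diagonal sequence with $R\uparrow C$ and $d\downarrow P(1-2C)$ then completes the proof.

Draw $L$ from the Haar measure on lattices of volume $V$, with $n\ge3$. We use the mean value formulas of Siegel and Rogers \cite{Sie,Rog}. For measurable $F\ge0$, and with $\zeta$ the Riemann zeta function,
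\[
\E\sum_{\bl\ne\bo}F(\bl)=\frac{\int F}V,\qquad
\E\sum_{\bl\text{ primitive}}F(\bl)=\frac{\int F}{\zeta(n)V},\qquad
\E\sum_{\bl,\bl'\text{ lin.\ indep.}}F(\bl,\bl')=\frac{\iint F}{V^2}.
\]

\emph{Power and rate.} The first formula gives $\E p_T(\bc)=1+Vf_T(\bc)$, where
\[
\frac1n\log\big(Vf_T(\bc)\big)=\frac12\log\frac{eP}T-R-\frac d{2T}.
\]
This is negative in a neighborhood of $T=P$. Enumerate $P$ and the rationals in that neighborhood. By Markov's inequality, with probability at least $1-2/n$, the first $n$ of these values all satisfy $p_T(\bc)\le n^2$.

Next, let $M$ count the primitive vectors in the ball of radius $\sqrt{nP}$ around $\bc$. The volume of this ball is $mV$ with $m=e^{nR+o(n)}$. Two primitive vectors are linearly dependent only if they agree up to sign. Thus $\E M=m/\zeta(n)$ and $\E M^2\le m^2+2m$. By Chebyshev's inequality, $M\ge m/2$ with probability tending to one. Each of these vectors contributes at least $e^{-nR}$ to $p_P(\bc)$, so on this event $p_P(\bc)\ge e^{-o(n)}$.

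\emph{Error probability.} With $\bw'=(\alpha-1)(\bl-\bc)+\alpha\bw$, we have
\begin{equation}\label{eq:sum}
p_P(\bc)P_e=\sum_{\bl\in L}Vf_P(\bl-\bc)\,\p_{\bw}(\bw'\notin\mathcal V).
\end{equation}
Fix $1<\mu<e^{2(C-R)}$. An error requires some nonzero $\bl'\in L$ with $\|\bw'-\bl'\|\le\|\bw'\|$. If $\bl$ is primitive and $\bl'$ is parallel to it, then $\bl'$ is an integer multiple of $\bl$, and so $2|\bl^T\bw'|\ge\|\bl\|^2$. Every error therefore falls into one of the following cases. We bound the contribution of each to the mean of (\ref{eq:sum}).
\begin{enumerate}
\item $\bl=\bo$. This contributes at most $Vf_P(\bc)$.
\item $\bl$ is nonzero and not primitive. This contributes at most $1-1/\zeta(n)=O(2^{-n})$.
\item $\bl\ne\bo$, and either $\|\bw'\|^2>\mu n\st^2$ or $2|\bl^T\bw'|\ge\|\bl\|^2$. By the first formula, this contributes at most the probability of the same event when $\bl-\bc\sim f_P$. Under that law, $\|\bw'\|^2/n$, $\bl^T\bw'/n$ and $\|\bl\|^2/n$ concentrate exponentially around $\st^2$, $-\st^2$ and $P+d$, respectively. Since $0<C<\frac12$,
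\[
2\st^2=2Pe^{-2C}\le2P(1-C)<P+d,
\]
so this probability is exponentially small.
\item Some $\bl'$ linearly independent of $\bl$ lies within distance $\sqrt{\mu n}\,\st$ of $\bw'$. By the third formula, this contributes at most $(2\pi e\mu\st^2)^{n/2}/V=(\mu e^{-2(C-R)})^{n/2}$.
\end{enumerate}
All four bounds are exponentially small. By Markov's inequality, so is $p_P(\bc)P_e$, with probability tending to one. For each large $n$, choose a lattice for which this bound and the two bounds of the first part hold together. Then $P_e\to0$, and Lemma~\ref{lem:rate} gives power $P$ and rate $R$ in the limit.\hfill$\square$

\end{document}
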